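\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}{\mathbf}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\tC}{\widetilde{\mathbf{C}}}
\newcommand{\tZ}{\widetilde{\bm{Z}}}
\newcommand{\tf}{\widetilde{\bm{f}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bdiag}{Bdiag}
\DeclareMathOperator{\RSS}{RSS}

\title{Sharp minimax testing of uniform-block covariance structures\\ with any number of blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

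\begin{abstract}
In a uniform-block covariance matrix, variances and covariances depend only on the groups to which the variables belong. The likelihood ratio test of Yang, Chen and Wang for this structure requires the sample size $n$ to exceed the dimension $p$, and its exact null distribution refers to a rotation that depends on unknown parameters. We construct a test of exact size for every $n\ge5$, every $p$, and every partition into $K$ groups of at least two variables. We prove that it is asymptotically minimax against alternatives separated in standardized Frobenius norm, including the constant. The only asymptotic condition is that $n$ and $p$ tend to infinity. Nothing is assumed about $p/n$, $K/n$, or the eigenvalues. The squared minimax separation has four phases, of orders $p/n$, $\{p/(n-K)\}^{1/2}$, $p^{1/3}$, and $K-n$. When $K=n$ and $p$ is of order $n$, it is of order $n^{1/3}$, whereas tests with the invariance of the likelihood ratio need order $n$.
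\end{abstract}

\section{Introduction}

Patterned covariance matrices make multivariate inference possible when there are more variables than observations. One such pattern, the \emph{uniform-block structure}, divides $p$ variables into $K$ groups and requires the covariance matrix to be unchanged by permutations within groups. Yang, Chen and Wang \cite{YCW} developed tests for means and covariances under this structure, most of which allow $p$ to exceed the sample size $n$. In this paper, we study the test on which the others rest, namely the test of the structure itself.

The first part of Theorem~1 in \cite{YCW} gives a likelihood ratio statistic for this hypothesis and represents its null distribution as a product of beta variates. That result has three limitations. First, it requires $n>p$ and groups of at least three variables. It therefore does not apply to the imaging data of \cite{YCW}, where $n=78$ and $p=445$. Second, the statistic involves eigenvectors of the unknown covariance matrix, and the beta representation is proved for the true eigenvectors. Third, it does not say which departures can be detected.

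Several lines of work bear on these questions. Votaw \cite{Votaw} derived classical likelihood ratio criteria for such structures under the name compound symmetry. In high dimensions, Zhong et al.\ \cite{Zhong} tested structures with few parameters, Zheng et al.\ \cite{Zheng} tested linear structures by random matrix methods, and Ishii et al.\ \cite{Ishii} treated the case $K=1$. Tieplova et al.\ \cite{TDK} studied groupwise sphericity with a fixed number of groups, using a spectral-norm analogue of our distance. Optimality has been studied for simpler hypotheses. For the identity matrix, Cai and Ma \cite{CM} showed that the squared Frobenius separation has order $p/n$ when $p/n$ is bounded. Butucea and Zgheib \cite{BZ} found sharp constants under decay conditions on the alternative. More recently, Hansen et al.\ \cite{HPT} obtained the exact weighted-power envelope when $p/n$ has a positive finite limit. Ramdas et al.\ \cite{Ramdas} gave a lower bound for testing independence of two vectors of dimension $O(n)$. The uniform-block hypothesis contains an unrestricted $K$ by $K$ nuisance matrix, and to our knowledge its minimax separation has not been determined.

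Our contributions are as follows. First, we construct a computable statistic whose null distribution is free of unknown parameters for all $p$ and $K$. Second, we determine the minimax separation, with its constant, along every sequence with $\min(n,p)\to\infty$, and we show that our test attains it. Third, we identify a critical window $|n-K|\lesssim p^{1/3}$, in which the usual rate $p/n$ can fail and fully invariant tests can lose a power of $n$.

We build on several known ideas. The statistic combines a $U$-statistic of the type in \cite{CZZ,CM} with step-down regressions \cite{Roy}. Its weights come from an extremal problem, as in Ingster and Suslina \cite{IS}. The use of the triangular group in place of the full linear group goes back to Stein \cite{JS}. Mixing over perturbations of the precision matrix is also used in \cite{HPT}.

Section~\ref{Sec:dep} defines the departure from a uniform-block structure and analyzes the extremal problem. Section~\ref{Sec:test} presents the test and the main theorems, and Section~\ref{Sec:disc} discusses their scope. Technical proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\Bdiag(\cdot)$ for a block-diagonal matrix, and $t_+=\max(t,0)$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We fix error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$ and put
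\[
z\triangleq z_\alpha+z_\beta>0 .
\]
Limits are taken along an arbitrary sequence of sample sizes and partitions with $\min(n,p)\to\infty$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $z$ and, where present, on $\epsilon$.

\section{Departure from a uniform-block structure}\label{Sec:dep}

In this section, we first express the departure from a uniform-block structure through $K+1$ coordinates. We then introduce the extremal problem whose value will be the minimax separation.

Let $\bm p=(p_1,\ldots,p_K)^\top$ be the given group sizes, with $p_k\ge2$ and $\sum_kp_k=p$. Put $m_k\triangleq p_k-1$ and $m\triangleq p-K$. Then $K\le m$ and $p/2\le m<p$.

\begin{definition}[uniform-block structure and departure]
For a positive definite $\Sg$, let $\bar\Sg$ be its average over all permutations of the variables within groups. We call $\Sg$ \emph{uniform-block} if $\Sg=\bar\Sg$. The \emph{departure} of $\Sg$ is
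\[
D(\Sg)\triangleq\big\|\bar\Sg^{-1/2}\Sg\bar\Sg^{-1/2}-\I_p\big\|_F^2 .
\]
\end{definition}

Let $\bm X\sim N_p(\bm0,\Sg)$. A Helmert rotation of group $k$ produces the normalized group sum $Y_k$ and a vector $\bm Z_k$ of $m_k$ contrasts. This rotation involves no unknown parameter. Write $\bm Y\in\mathbb R^K$ and $\bm Z\in\mathbb R^m$ for the stacked vectors, and put
\[
a_k\triangleq\E\|\bm Z_k\|^2/m_k,\qquad \mb A\triangleq\Bdiag(a_k\I_{m_k}),\qquad \mb C\triangleq\cov(\mb A^{-1/2}\bm Z).
\]
Let $\varepsilon_j$ be the standardized residual of $Y_j$ given $Y_1,\ldots,Y_{j-1}$. Define
\[
\bm f_j\triangleq\cov(\mb A^{-1/2}\bm Z,\varepsilon_j),\qquad \delta_j\triangleq\|\bm f_j\|^2,\qquad x\triangleq\|\mb C-\I_m\|_F^2,\qquad \et(\Sg)\triangleq(x,\delta_1,\ldots,\delta_K).
\]

\begin{lemma}[coordinates of the departure]\label{Lem:coord}
(1) $\Sg$ is uniform-block if and only if $\mb C=\I_m$ and $\bm Y$ is independent of $\bm Z$.

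(2) $D(\Sg)=x+2\sum_j\delta_j$.

(3) $\sum_j(\delta_j-1)_+^2\le x$.
\end{lemma}

Part (1) is the known canonical form \cite{AH,YCW}. All lemmas of this section are proved in Appendix~\ref{App:2}.

\begin{definition}[separation value]\label{Dfn:R}
Let $\mathcal A$ be the convex set of $\et=(x,\delta_1,\ldots,\delta_K)\in[0,\infty)^{K+1}$ with $\sum_j(\delta_j-1)_+^2\le x$, and write $|\et|\triangleq x+2\sum_j\delta_j$. For an integer $N\ge2$, put $v_j\triangleq(N-j)_+(N-j+1)$ and
\[
\langle\et,\et'\rangle_N\triangleq\frac{N^2xx'}{4m^2}+\frac1{2m}\sum_{j=1}^Kv_j\delta_j\delta_j' .
\]
The \emph{separation value} is
\begin{equation}\label{Eq:R}
R_N\triangleq\max\big\{|\et|:\ \et\in\mathcal A,\ \langle\et,\et\rangle_N\le z^2\big\}.
\end{equation}
\end{definition}

\begin{lemma}[properties of a maximizer]\label{Lem:max}
Let $\et^*=(x^*,\delta_1^*,\ldots,\delta_K^*)$ attain \eqref{Eq:R}, and let $J\triangleq\{j:\delta_j^*>1\}$.

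(1) All coordinates of $\et^*$ are positive, and $\langle\et^*,\et^*\rangle_N=z^2$.

(2) There is $\kappa\in(0,2zN]$ such that $v_j\delta_j^*\le\kappa$ for all $j$, with equality for $j\notin J$. Moreover, $\kappa\to\infty$ as $\min(N,m)\to\infty$.

(3) If $\et\in\mathcal A$ and $|\et|\ge R_N$, then $\langle\et^*,\et\rangle_N\ge z^2|\et|/R_N$.
\end{lemma}

\begin{lemma}[evaluation of the separation value]\label{Lem:R}
Put $x_0\triangleq2zm/n$ and $k_0\triangleq(K-n)_+$.

(1) (Order) If $K\le n/2$, then $R_n\asymp p/n$. If $K>n/2$, then
\[
R_n\asymp\frac pn+\Big\{\frac{p}{\max(n-K,\,p^{1/3})}\Big\}^{1/2}+(K-n)_+ .
\]

(2) (Below the critical window) If $(n-K)/\min(p^{1/3},n^{1/2})\to\infty$, then eventually
\[
R_n=z\tau,\qquad \tau\triangleq2\Big\{\frac{m^2}{n^2}+\frac{2mK}{n(n-K)}\Big\}^{1/2}.
\]

(3) (Critical window) If $p=o(n^{3/2})$ and $(n-K)/m^{1/3}\to c\in\mathbb R$, then
\[
\frac{R_n}{m^{1/3}}\to\begin{cases}(96z^2+16c_+^3)^{1/3}-2c,&c^3\le2z^2,\\ 2z(2/c)^{1/2},&c^3\ge2z^2.\end{cases}
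\]

(4) (Many blocks or very large dimension) If $(k_0+p/n)/p^{1/3}\to\infty$, then
\[
R_n=\{1+o(1)\}\big\{x_0+2k_0+2(k_0x_0)^{1/2}\big\}.
\]

(5) (Stability) If $1\le\ell=o\{\min(n,p^{1/3})\}$, then $R_{n-\ell}\le\{1+o(1)\}R_n$.
\end{lemma}

\begin{remark}[four phases]
Suppose $n\lesssim p=o(n^{3/2})$ and let $K$ increase. The order of $R_n$ stays at $p/n$ until $n-K$ falls to order $n^2/p$. It is then $\{p/(n-K)\}^{1/2}$, levels off at $p^{1/3}$ while $|n-K|\lesssim p^{1/3}$, and finally grows as $K-n$.
\end{remark}

\section{Hypothesis testing for uniform-block structures}\label{Sec:test}

In this section, $\bm X_1,\ldots,\bm X_n$ are independent $N_p(\bm\mu,\Sg)$ vectors, where $n\ge5$ and both $\bm\mu$ and $\Sg>0$ are unknown. We test
\[
H_1:\ \Sg\text{ is uniform-block with partition }\bm p
\]
against an unstructured alternative.

\subsection{Test statistic and its null distribution}

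\textbf{Standardization.} A Helmert rotation across observations gives $n-1$ independent $N_p(\bm0,\Sg)$ vectors. We use the first $n_0\triangleq\lceil\min(n,p)^{1/4}\rceil$ of them as a pilot sample. Let $\widehat a_k$ be the mean square of the $n_0m_k$ pilot contrasts in group $k$. The other $N\triangleq n-1-n_0\ge2$ vectors give pairs $(\bm Y_i,\tZ_i)$, where $\tZ_i$ has blocks $\tZ_{ik}\triangleq\widehat a_k^{-1/2}\bm Z_{ik}$.

\textbf{Estimators of the coordinates.} Let $\RSS_j$ be the residual sum of squares, summed over all $m$ responses, in the regression of $\tZ_i$ on the first $j$ coordinates of $\bm Y_i$ without intercept. With $K'\triangleq\min(K,N-1)$, define
\begin{align*}
\widehat x&\triangleq\binom N2^{-1}\sum_{i<i'}\Big\{(\tZ_i^\top\tZ_{i'})^2-\sum_{k=1}^K\frac{\|\tZ_{ik}\|^2\|\tZ_{i'k}\|^2}{m_k}\Big\},\\
\widehat\delta_j&\triangleq\frac{\RSS_{j-1}}{N-j+1}-\frac{\RSS_j}{N-j},\qquad j\in\{1,\ldots,K'\}.
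\end{align*}

\textbf{Test statistic.} Let $\et^*$ be a maximizer for $R_N$; it depends only on $(N,m,K,z)$. We set
\begin{equation}\label{Eq:T}
T\triangleq c_*\frac{N\widehat x}{2m}+\frac1{2m}\sum_{j=1}^{K'}v_j\delta_j^*\widehat\delta_j,\qquad c_*\triangleq\frac{Nx^*}{2m}+N^{-1/4}.
\end{equation}

\begin{theorem}[null distribution]\label{Thm:null}
(1) For every $n\ge5$ and every $\bm p$, the distribution of $T$ under $H_1$ is continuous and equals its distribution when $\bm\mu=\bm0$ and $\Sg=\I_p$. If $t_\alpha$ is the upper $\alpha$ quantile of this distribution, then $\Pr(T>t_\alpha)=\alpha$ throughout $H_1$.

(2) Under $H_1$, $T/z\to N(0,1)$ in distribution.
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{Thm:null}]
The first part follows from invariance. For the second, we approximate the two terms of \eqref{Eq:T} by Gaussian chaoses of orders four and two. Details are in Appendix~\ref{App:3}.
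\end{proof}

\begin{remark}[computation]
The weights solve a convex program, and $t_\alpha$ can be simulated from standard normal data. If all $\delta_j^*\le1$, Lemma~\ref{Lem:max}(2) shows that the sum in \eqref{Eq:T} telescopes to $\kappa\{\RSS_0/N-\RSS_K/(N-K)\}$. A single regression then suffices.
\end{remark}

\subsection{Sharp minimax separation}

The following theorem is our main result. It shows that $R_n$ is, up to a factor $1+o(1)$, the smallest departure at which power $1-\beta$ can be guaranteed.

\begin{theorem}[sharp minimax separation]\label{Thm:main}
Fix $\epsilon\in(0,1)$ and let $\min(n,p)\to\infty$, with arbitrary partitions satisfying $p_k\ge2$.

(1) The test that rejects when $T>t_\alpha$ satisfies
\[
\liminf\ \inf_{\bm\mu,\ D(\Sg)\ge(1+\epsilon)R_n}\Pr(T>t_\alpha)\ \ge\ \Phi(z_\beta+\epsilon z)\ >\ 1-\beta .
\]

(2) Every sequence of level-$\alpha$ tests $\phi$ of $H_1$ satisfies
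\[
\limsup\ \inf_{\bm\mu,\ D(\Sg)\ge(1-\epsilon)R_n}\E\phi\ <\ 1-\beta .
\]
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{Thm:main}]
For the first part, we couple $T$ to a null statistic and bound the resulting shift by Lemma~\ref{Lem:max}(3). For the second, the Hunt--Stein theorem reduces the group sums to their successive spans. We then construct priors under which the reduced likelihood ratio is asymptotically log-normal. The complete proof is in Appendix~\ref{App:3}.
\end{proof}

\begin{remark}[maximin power]
Under the condition of Lemma~\ref{Lem:R}(2), the best power that a level-$\alpha$ test can guarantee over $D(\Sg)\ge b\tau$ tends to $\Phi(b-z_\alpha)$ for each $b>0$. To see this, apply Theorem~\ref{Thm:main} with $z$ slightly below and slightly above $b$. The condition holds whenever $K\le n/2$, and hence throughout the range $n>p$ of \cite{YCW}.
\end{remark}

\begin{remark}[cost of full invariance]
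The hypothesis, the departure, and the likelihood ratio (when it exists) are invariant under all nonsingular linear maps of $\bm Y$. Imposing this invariance on a test can be very costly. If $K\ge n$, these maps act transitively on the $n$ by $K$ matrices of full rank, so an invariant test depends on the contrasts alone. Let $\bm Z\sim N_m(\bm0,\I_m)$, and let $Y_j$ be its $j$th coordinate plus small independent noise. The invariant test then has power at most $\alpha$, although $D(\Sg)$ is arbitrarily close to $2K$. For $K=n$ groups of three variables, invariant tests therefore need a departure of at least $2n$. By Lemma~\ref{Lem:R}(3), our test needs only $\{1+o(1)\}(192z^2n)^{1/3}$.
\end{remark}

\section{Discussion}\label{Sec:disc}

We have extended the one-population covariance test of \cite{YCW} to all dimensions and all numbers of blocks, with exact size and a matching minimax lower bound. The unrestricted covariance matrix of the group sums affects at most the constant when $K\le n/2$. It can change the rate when $K$ approaches or exceeds $n$.

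The results assume normality and a given partition, and they do not concern the multiple-population tests of \cite{YCW}. The null distribution is parameter-free but is not given as a product of beta variates. Optimality is asymptotic, and we have not tuned the pilot size or examined finite-sample power numerically.

\appendix
\section{Technical proofs}

\subsection{Proofs in Section 2}\label{App:2}

\begin{proof}[Proof of Lemma~\ref{Lem:coord}]
The diagonal blocks of $\bar\Sg$ are combinations of an identity matrix and an all-one matrix, and its other blocks are constant. Permutations within groups preserve $\bm Y$ and each $\|\bm Z_k\|$. Hence $\bar\Sg$ becomes $\Bdiag\{\cov(\bm Y),\mb A\}$ in the coordinates $(\bm Y,\bm Z)$. Standardizing by this matrix gives (1) and (2).

For (3), let $\mb F=(\bm f_1,\ldots,\bm f_K)$, so that $\mb F\mb F^\top\preceq\mb C$. The diagonal $(\delta_j)$ of $\mb F^\top\mb F$ is majorized by its eigenvalues, which are bounded by the $K$ largest eigenvalues of $\mb C$. The function $(t-1)_+^2$ is convex and nondecreasing, and (3) follows.
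\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:max}]
The feasible set is compact. Dropping the sign constraints does not change the maximum, and Slater's condition holds at $\delta_j=0$ and small $x>0$. Put $g(\et)=\sum_j(\delta_j-1)_+^2-x$. There are multipliers $\lambda,\nu\ge0$ for the constraints $\langle\et,\et\rangle_N\le z^2$ and $g\le0$ such that
\begin{equation}\label{Eq:KKT}
\frac{\lambda N^2x^*}{2m^2}=1+\nu,\qquad \frac{\lambda v_j\delta_j^*}{2m}=1-\nu(\delta_j^*-1)_+,\qquad \nu g(\et^*)=0 .
\end{equation}
Thus $\lambda>0$, and (1) follows.

Put $\kappa=2m/\lambda=N^2x^*/\{m(1+\nu)\}$. Since $x^*\le2zm/N$, we have $\kappa\le2zN$, and \eqref{Eq:KKT} gives the assertions on $v_j\delta_j^*$. Suppose $\kappa^2\le z^2m$. Since $\sum_{v_j>0}1/v_j\le1$, we get $\sum_jv_j\delta_j^{*2}\le\kappa^2\le z^2m$, and then $x^*\ge zm/N$ by (1). If $\nu>0$, then $x^*=\sum_j(\delta_j^*-1)_+^2\le K/\nu^2$. In all cases $\nu\le(N/z)^{1/2}$, so $\kappa\ge zN/\{1+(N/z)^{1/2}\}$. This proves $\kappa\to\infty$.

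For (3), let $\et'=\et R_N/|\et|$, which lies in $\mathcal A$ because $\mathcal A$ is convex and contains $\bm 0$. By \eqref{Eq:KKT},
\[
0=|\et'|-|\et^*|=2\lambda\langle\et^*,\et'-\et^*\rangle_N+\nu\nabla g(\et^*)^\top(\et'-\et^*).
\]
The last term is at most $\nu\{g(\et')-g(\et^*)\}\le0$. Hence $\langle\et^*,\et'\rangle_N\ge z^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:R}]
Let $\et$ be feasible for $R_n$, so that $x\le x_0$. For any index set $S$ and integer $r\ge1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Eq:CS}
\sum_{j\in S}\delta_j\le|S|+(|S|x)^{1/2},\qquad \sum_{j\le n-r}\delta_j\le z(2m/r)^{1/2}.
\end{equation}

(2) If $K<n$, then $\sum_j1/v_j=K/\{n(n-K)\}$, and the Cauchy--Schwarz inequality gives $R_n\le z\tau$. Equality is attained at $x=4zm^2/(n^2\tau)$ and $\delta_j=4zm/(v_j\tau)$ if all these $\delta_j$ are at most $1$. They are at most $2zn/(n-K)^2$, and when $K\ge n/2$ they are also at most $2zm^{1/2}(n-K)^{-3/2}$. Hence they tend to zero uniformly.

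(1) and (4). For $K\le n/2$, we have $x_0\le R_n\le z\tau\lesssim m/n$. In general, put $r=\max(n-K,\lceil m^{1/3}\rceil)$ and $\varrho=(m/r)^{1/2}\le m^{1/3}$. There are $O(\varrho)$ indices with $n-r<j\le\min(K,n)$. Applying \eqref{Eq:CS} to these, to $j>n$, and to $j\le n-r$, we obtain
\[
R_n\le x_0+2k_0+2(k_0x_0)^{1/2}+O\{\varrho+(\varrho x_0)^{1/2}\}.
\]
The point with $x=x_0$, $\delta_j=1+(x_0/k_0)^{1/2}$ for $j>n$, and other coordinates zero attains the first three terms. This proves (4). If $2r\le n$, take $\delta_j=\min(1,z/2)(m/r^3)^{1/2}$ for $n-2r<j\le n-r$ and other coordinates zero. This point is feasible and gives $R_n\gtrsim\varrho$. If $2r>n$ and $K>n/2$, then $m^{1/3}\gtrsim n$ and $\varrho\lesssim x_0$. This proves (1).

(3) Here $x_0=o(m^{1/3})$ and $R_n\asymp m^{1/3}$. At most $R_n$ of the $\delta_j$ exceed $1$, so $\sum_j(\delta_j-1)_+\le(R_nx_0)^{1/2}=o(m^{1/3})$. Up to $o(m^{1/3})$, therefore, $R_n$ is the maximum of $2\sum_j\delta_j$ subject to $0\le\delta_j\le1$ and $\sum_jv_j\delta_j^2\le2mz^2$. By Lagrange's method, the solution is $\delta_j=\min(1,b^2m^{2/3}/v_j)$, with $b$ chosen to make the constraint tight. For fixed $b>0$, Riemann sums give
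\[
\frac1m\sum_jv_j\delta_j^2\to\int_{c_+}^\infty\min\Big(t^2,\frac{b^4}{t^2}\Big)dt,\qquad
\frac1{m^{1/3}}\sum_j\delta_j\to(-c)_++\int_{c_+}^\infty\min\Big(1,\frac{b^2}{t^2}\Big)dt .
\]
Both limits are continuous and strictly increasing in $b$. They equal $(4b^3-c_+^3)/3$ and $2b-c$ when $b\ge c$, and $b^4/c$ and $b^2/c$ when $b\le c$. Setting the first equal to $2z^2$ gives (3).

(5) Let $\et$ attain $R_{n-\ell}$. By rescaling, it suffices to find $\et'\in\mathcal A$ with $\langle\et',\et'\rangle_n\le z^2+o(1)$ and $|\et'|\ge|\et|-o(R_n)$. Along a subsequence, either $(n-K)/\ell\to\infty$ or this ratio is bounded above. In the first case, take $\et'=\et$. In the second, keep $x$, set $\delta'_j=0$ for $j\le\ell$, and set $\delta'_{j+\ell}=\delta_j$ for $j\le K-\ell$. The weighted sum of squares of the $\delta_j$ is preserved. By the first bound in \eqref{Eq:CS}, $|\et|-|\et'|\lesssim\ell+(\ell x_0)^{1/2}$. This is $o(R_n)$, because $R_n\gtrsim x_0+m^{1/3}$ by (1).
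\end{proof}

\subsection{Proofs in Section 3}\label{App:3}

We first collect the published results that we use.

\begin{lemma}[known results]\label{Lem:known}
(1) \cite[Proposition~2]{CM} Let $\bm g_1,\ldots,\bm g_r$ be independent $N_d(\bm0,\I_d)$ vectors, and let $H(\bm g,\bm g')=\tr\{(\bm g\bm g^\top-\I)(\bm g'\bm g'^\top-\I)\}$. As $r,d\to\infty$, $(rd)^{-1}\sum_{i<i'}H(\bm g_i,\bm g_{i'})\to N(0,1)$, and its variance tends to $1$.

(2) \cite{DS} If $\mb G$ is a $d$ by $m$ standard normal matrix and $y=(d^{1/2}+t)/m^{1/2}$ with $t\ge0$, then $\|\mb G\mb G^\top/m-\I\|\le2y+y^2$ with probability at least $1-2e^{-t^2/2}$.

(3) \cite{KL} If $\mb G$ has $r$ independent $N(\bm0,\bm\Xi)$ rows and $\|\bm\Xi\|\le1$, then $\E\|\mb G^\top\mb G-r\bm\Xi\|\lesssim(r\tr\bm\Xi)^{1/2}+\tr\bm\Xi$.

(4) (Poincar\'e and Maurey--Pisier inequalities; see \cite{Pisier} for the latter) A smooth function $\psi$ of a standard normal vector, with polynomially bounded gradient, satisfies $\var\psi\le\E\|\nabla\psi\|^2$ and $\E e^{\psi-\E\psi}\le\E e^{\pi^2\|\nabla\psi\|^2/8}$.

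(5) \cite{PT} Suppose that two sequences lie in Gaussian chaoses of distinct fixed orders, and that each converges to a normal law with converging variance. Then they converge jointly to independent normal variables.

(6) (Hunt--Stein theorem; \cite{BM}, \cite[Section~8.5]{LR}) Suppose that a dominated testing problem is invariant under an amenable Lie group, such as the invertible upper triangular matrices. For every level-$\alpha$ test there is an invariant level-$\alpha$ test whose minimum power is at least as large.
\end{lemma}

We also use an elementary fact. For a $d$ by $r$ standard normal matrix $\mb G$,
\begin{equation}\label{Eq:W}
\E\|\mb G\mb G^\top-r\I\|_F^2=rd(d+1),\qquad \var\|\mb G\mb G^\top-r\I\|_F^2\lesssim d^3r^2 .
\end{equation}
Indeed, each entry of $\mb G\mb G^\top-r\I$ has fourth moment $O(r^2)$, and entries with no common index are independent.

\begin{lemma}[products of Gaussian likelihood ratios]\label{Lem:LAN}
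Consider a sequence of finite filtrations $(\mathcal G_j)_{j\ge0}$. For $j\ge1$, let $\bm\xi_j$ be $\mathcal G_j$-measurable and standard normal given $\mathcal G_{j-1}$. Let $\mb E_j\succ-\I$ be symmetric and $\mathcal G_{j-1}$-measurable, and let $L_j$ be the ratio of the $N(\bm0,\I+\mb E_j)$ density to the $N(\bm0,\I)$ density at $\bm\xi_j$. Suppose that
\[
\max_j\|\mb E_j\|\to0,\qquad \frac12\sum_j\|\mb E_j\|_F^2\to\sigma_1^2
\]
in probability. Let $L_0$ be $\mathcal G_0$-measurable with $\log L_0\to N(-\sigma_0^2/2,\sigma_0^2)$. Then $\sum_{j\ge0}\log L_j\to N(-\sigma^2/2,\sigma^2)$, where $\sigma^2=\sigma_0^2+\sigma_1^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{Lem:LAN}]
Replace $\mb E_j$ by zero from the first index at which its norm exceeds a slowly vanishing bound or the running sum of $\|\mb E_j\|_F^2$ exceeds $2\sigma_1^2+1$. With probability tending to one, nothing changes. For fixed real $t$ and $w=1-\mathrm it$,
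\[
\varphi_j\triangleq\E(L_j^{\mathrm it}\mid\mathcal G_{j-1})=\prod_e\frac{(1+e)^{w/2}}{(1+we)^{1/2}}=\exp\Big[-\frac{t^2+\mathrm it}4\|\mb E_j\|_F^2\{1+o(1)\}\Big],
\]
where $e$ runs over the eigenvalues of $\mb E_j$ and the $o(1)$ is uniform. Thus $\prod_j\varphi_j$ is bounded away from zero and tends in probability to $\exp\{-(t^2+\mathrm it)\sigma_1^2/2\}$. Successive conditioning gives $\E\{L_0^{\mathrm it}\prod_{j\ge1}(L_j^{\mathrm it}/\varphi_j)\}=\E L_0^{\mathrm it}$, with $0^{\mathrm it}$ read as $1$. Bounded convergence completes the proof.
\end{proof}

\begin{lemma}[expansion of the statistic]\label{Lem:exp}
Along any sequence of parameters, let $\et=\et(\Sg)$ and $s\triangleq\langle\et^*,\et\rangle_N+N^{3/4}x/(2m)$. Then $T=s+T^\circ+o_P(1+s)$, where $T^\circ\to N(0,z^2)$ in distribution.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{Lem:exp}]
Write \eqref{Eq:T} as $T=c_*U+V$, where $U=N\widehat x/(2m)$. Note that $c_*\le z+1$ and $x/m\le2sN^{-3/4}$.

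\textbf{\emph{Step 1: the pilot sample}}. Put $w_k=a_k/\widehat a_k$ and $\mb W=\Bdiag(w_k\I_{m_k})$. Each $1/w_k$ is a convex combination of $\chi^2_{n_0}/n_0$ variates. For fixed $r>0$, Jensen's inequality gives $1\le\E w_k^r\le\E(n_0/\chi^2_{n_0})^r\to1$. Hence $\max_k\E(w_k-1)^2\to0$ and $\E\max_kw_k^2\le(\sum_k\E w_k^8)^{1/4}\lesssim m^{1/4}$.

Given the pilot sample, $\tZ_i$ has covariance $\tC=\mb W^{1/2}\mb C\mb W^{1/2}$. Put
\[
\tf_j=\mb W^{1/2}\bm f_j,\quad \widetilde\delta_j=\|\tf_j\|^2,\quad \widetilde x=\|\tC-\mb W\|_F^2,\quad \gamma^2=\|\tC-\I\|_F^2+2\sum_{j\le K'}\widetilde\delta_j .
\]
Let $\Pi$ be the Frobenius projection onto matrices whose diagonal blocks have trace zero. The kernel of $\widehat x$ is $\tr\{\Pi(\tZ_i\tZ_i^\top)\Pi(\tZ_{i'}\tZ_{i'}^\top)\}$, and $\Pi\tC=\tC-\mb W$. So the conditional mean of $\widehat x$ is $\widetilde x$. The conditional mean of $\RSS_j/(N-j)$ is $\tr\tC-\sum_{l\le j}\widetilde\delta_l$, so that of $\widehat\delta_j$ is $\widetilde\delta_j$.

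The conditional mean $\widetilde s$ of $T$ is therefore a combination of the $w_kw_l$ and $w_k$ whose coefficients are nonnegative and sum to $s$. Thus $\E|\widetilde s-s|=o(s)$. Likewise $\E\widetilde x\lesssim x$ and $\E\widetilde\delta_j\lesssim\delta_j$. Since $\|\tC\|\le\max_kw_k+\widetilde x^{1/2}$,
\begin{equation}\label{Eq:op}
\E\|\tC\|^2/m\lesssim m^{-3/4}+sN^{-3/4}.
\end{equation}

Let $J'=\{j\in J:j\le K'\}$. By Lemma~\ref{Lem:max}(2), $j\in J'$ implies $(N-j)^2\le2zN$. Hence $|J'|\lesssim N^{1/2}$, and $m\ge K\gtrsim N$ whenever $J'\ne\varnothing$. The same lemma gives $\sum_{j\notin J}\delta_j\le2ms/\kappa$, and Lemma~\ref{Lem:coord}(3) gives $\sum_{j\in J'}\delta_j\le2|J'|+x$. Also $\|\tC-\I\|_F^2=\|\mb W-\I\|_F^2+\widetilde x$. Consequently,
\begin{equation}\label{Eq:gam}
\E\gamma^2/m=o(1+s).
\end{equation}
All moments in the remaining steps are conditional on the pilot sample.

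\textbf{\emph{Step 2: the $U$-statistic}}. Let $\widetilde{\mb F}=(\tf_1,\ldots,\tf_{K'})$ and $\mb L=(\widetilde{\mb F},(\tC-\widetilde{\mb F}\widetilde{\mb F}^\top)^{1/2})$. Then $\tZ_i=\mb L\bm\zeta_i$, where $\bm\zeta_i=(\bm\varepsilon_i^\top,\bm g_i^\top)^\top$ is standard normal and $\bm\varepsilon_i$ contains the first $K'$ standardized residuals of $\bm Y_i$. With $\mb B=\mb L^\top\mb L$ and $\mb B_0=\Bdiag(\mb0,\I_m)$,
\[
\|\mb B-\mb B_0\|_F^2=\tr\tC^2-2\tr(\tC-\widetilde{\mb F}\widetilde{\mb F}^\top)+m=\gamma^2 .
\]
Put $U^\circ=\{m(N-1)\}^{-1}\sum_{i<i'}H(\bm g_i,\bm g_{i'})$.

The linear Hoeffding term of $c_*U$ is $c_*m^{-1}\sum_i\{\tZ_i^\top(\Pi\tC)\tZ_i-\widetilde x\}$. Its variance is at most
\[
2c_*^2N\widetilde x\|\tC\|^2/m^2\le4c_*\widetilde s\,\|\tC\|^2/m .
\]

For the degenerate term, note that $H$ is the degenerate part of $(\bm\zeta_1^\top\mb B_0\bm\zeta_2)^2$, and that taking degenerate parts contracts $L^2$. The $L^4$ norm of $\bm\zeta_1^\top\mb M\bm\zeta_2$ is at most $3^{1/2}\|\mb M\|_F$ for any $\mb M$. Hence $(\bm\zeta_1^\top\mb B\bm\zeta_2)^2-(\bm\zeta_1^\top\mb B_0\bm\zeta_2)^2$ has $L^2$ norm at most $3\gamma(\gamma+2m^{1/2})$. The degenerate part of $\sum_k\|\tZ_{1k}\|^2\|\tZ_{2k}\|^2/m_k$ has $L^2$ norm
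\[
2\Big(\sum_{k,l}\frac{\|\tC_{kl}\|_F^4}{m_km_l}\Big)^{1/2}\le4K^{1/2}+4\gamma^2 .
\]
So the degenerate term of $U$ differs from $U^\circ$ by $O\{(\gamma^2+\gamma m^{1/2}+m^{1/2})/m\}$ in $L^2$. By \eqref{Eq:op} and \eqref{Eq:gam}, $c_*(U-\E U-U^\circ)=o_P(1+s)$.

\textbf{\emph{Step 3: the regressions}}. Write the $N$ by $K'$ matrix with rows $\bm\varepsilon_i^\top$ as $\mb Q\mb S$, where $\mb Q$ is $N$ by $N$ orthogonal and $\mb S$ is upper triangular with positive diagonal. By Bartlett's decomposition, the entries of $\mb S$ are independent, those above the diagonal are standard normal, and $S_{ll}^2\sim\chi^2_{d_l}$ with $d_l=N-l+1$.

Put $\bm r_l=\sum_iQ_{il}\tZ_i$ and $\bm g_l'=\sum_iQ_{il}\bm g_i$. The $\bm g_l'$ are independent standard normal vectors, independent of $\mb S$. The pairs $(\bm r_l,\bm g'_l)$ are thus independent, and
\[
\bm r_l=S_{ll}\tf_l+\bm e_l,\qquad \bm e_l=\sum_{l<j\le K'}S_{lj}\tf_j+(\tC-\widetilde{\mb F}\widetilde{\mb F}^\top)^{1/2}\bm g_l' .
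\]
Here and below, terms involving $\tf_l$ or $\delta_l^*$ with $l>K'$ are omitted. The matrix of the quadratic form $\|\bm e_l\|^2-\|\bm g_l'\|^2$ is a principal submatrix of $\mb B-\mb B_0$. Expanding $\|\bm r_l\|^2$ gives three uncorrelated terms, so
\begin{align}
\var(\|\bm r_l\|^2-\|\bm g_l'\|^2)&\le2d_l\widetilde\delta_l^2+4d_l\tf_l^\top\cov(\bm e_l)\tf_l+2\gamma^2\notag\\
&\le4d_l\widetilde\delta_l\|\tC\|+2\gamma^2 .\label{Eq:row}
\end{align}

Since $\RSS_j=\sum_{l>j}\|\bm r_l\|^2$, we have $v_j\widehat\delta_j=(N-j)\|\bm r_j\|^2-\sum_{l>j}\|\bm r_l\|^2$. These contrasts are orthogonal and have squared lengths $v_j$. Thus $V=\sum_lh_l\|\bm r_l\|^2$ with
\[
\sum_lh_l=0,\qquad 2m\sum_lh_l^2=\frac1{2m}\sum_jv_j\delta_j^{*2}\le z^2 .
\]
For $l\le K'$, $2mh_l=(N-l)\delta_l^*-\sum_{j<l}\delta_j^*$. Both terms lie in $[0,\kappa/d_l]$ because $\delta_j^*\le\kappa/v_j$. Hence $d_l|h_l|\le\kappa/(2m)$.

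Put $V^\circ=\sum_lh_l\|\bm g_l'\|^2$. For $l\notin J$ we have $\kappa=v_l\delta_l^*$, so
\[
\sum_{l\le K',\,l\notin J}h_l^2d_l\widetilde\delta_l\le\widetilde s\,\max_l|h_l|\lesssim\widetilde s\,m^{-1/2}.
\]
For $l\in J'$ we use $d_l\lesssim N^{1/2}$ and $\widetilde\delta_l\le\|\tC\|$. Then \eqref{Eq:row} gives
\[
\var(V-V^\circ)\lesssim\frac{\gamma^2}m+\frac{\widetilde s\,\|\tC\|}{m^{1/2}}+1\{J'\ne\varnothing\}\frac{N^{1/2}\|\tC\|^2}m .
\]
This is $o_P\{(1+s)^2\}$ by \eqref{Eq:op} and \eqref{Eq:gam}, since $m\gtrsim N$ in the last term. The expansion follows with $T^\circ=c_*U^\circ+V^\circ$.

\textbf{\emph{Step 4: the limit}}. Lemma~\ref{Lem:known}(1) gives $U^\circ\to N(0,1)$. Pass to a subsequence along which $c_*$ and $\var V^\circ=2m\sum_lh_l^2$ converge. Then $V^\circ$ has a normal limit by Lyapunov's theorem, because $m\sum_lh_l^4\lesssim1/m$. The matrix $\mb Q$ is independent of the $\bm g_i$. For fixed $\mb Q$, the variables $U^\circ$ and $V^\circ$ lie in the fourth and second chaoses of the $\bm g_i$, and their marginal laws do not depend on $\mb Q$. Lemma~\ref{Lem:known}(5) gives asymptotic independence along every deterministic sequence of matrices $\mb Q$, and hence unconditionally. Finally, $c_*^2+\var V^\circ\to z^2$ by Lemma~\ref{Lem:max}(1).
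\end{proof}

We now prove the main results.

\begin{proof}[Proof of Theorem~\ref{Thm:null}]
The statistic is unchanged by translations, by rescaling each $\bm Z_k$, and by nonsingular lower triangular maps of $\bm Y$. By Lemma~\ref{Lem:coord}(1), these maps carry any null distribution to $N_p(\bm0,\I_p)$. Given the pilot sample, $T$ is a rational function of the other data. It is nonconstant, since $U$ and $V$ are homogeneous in the contrasts of degrees four and two and $V\not\equiv0$. Hence $T$ has no atoms. The second part is Lemma~\ref{Lem:exp} with $s=0$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{Thm:main}]
Take any sequence of parameters with $D(\Sg)\ge(1+\epsilon)R_n$. Lemma~\ref{Lem:R}(5) gives $R_N\le\{1+o(1)\}R_n$. Lemmas~\ref{Lem:coord} and~\ref{Lem:max}(3) then give $\liminf s\ge(1+\epsilon)z^2$. By Theorem~\ref{Thm:null}, $t_\alpha\to zz_\alpha$. Along any subsequence with $s\to s_\infty\le\infty$, Lemma~\ref{Lem:exp} shows that the power tends to $\Phi(s_\infty/z-z_\alpha)\ge\Phi(z_\beta+\epsilon z)$.
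\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{Thm:main}]
Fix $\epsilon\in(0,1/5)$. We show that the minimum power over $D(\Sg)\ge(1-5\epsilon)R_n$ is at most $\Phi\{(1-\epsilon)z-z_\alpha\}+o(1)$, which implies the claim. We pass to subsequences freely. In this proof, $v_j$, $\et^*$ and $J$ refer to $R_n$.

\textbf{\emph{Step 1: reduction by invariance}}. Take $\bm\mu=\bm0$. Let $\mb Y$ and $\mb Z$ be the $n$ by $K$ and $n$ by $m$ data matrices. Let $P_0$ be the null law under which all their entries are independent standard normal. Multiplying $\mb Y$ on the right by an invertible upper triangular matrix preserves $H_1$ and $D$. By Lemma~\ref{Lem:known}(6), we may assume that the test depends only on $\mb Z$ and on the spans $\mathcal F_j$ of the first $j$ columns of $\mb Y$, for $j\le\min(K,n)$.

Suppose first that $R_n/m$ is bounded away from zero. Parts (1) and (4) of Lemma~\ref{Lem:R} give $R_n=\{2+o(1)\}(K-n)$. Let $\bm Z$ and $e_1,\ldots,e_K$ be independent and standard normal. Put $Y_j=e_j$ for $j\le n$. For $j>n$, let $Y_j$ be $(1-\epsilon)^{1/2}$ times the $j$th coordinate of $\bm Z$ plus $\epsilon^{1/2}e_j$. Then $D=2(1-\epsilon)(K-n)$, and the test has power at most $\alpha$.

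From now on, $R_n=o(m)$. We distinguish \emph{Case A}, in which $m/n$ is bounded, from \emph{Case B}, in which $m/n\to\infty$.

\textbf{\emph{Step 2: target coordinates}}. In the rest of the proof, $x$ and $\delta_j$ denote the deterministic numbers
\[
x=(1-\epsilon)x^*,\qquad \omega_j=(1-\epsilon)\min(\delta_j^*,1),\qquad \delta_j=\omega_j(1+\theta_j).
\]
Here $\theta_j=(1-\epsilon)(\delta_j^*-1)$ if we are in Case B and $\epsilon\le\delta_j^*-1\le1/\epsilon$, and $\theta_j=0$ otherwise. The $\delta_j$ are bounded, $\delta_j\le(1-\epsilon)\delta_j^*$, $\sum_j\theta_j^2\le x$, and $\sum_j\omega_j=o(m)$.

In Case A, put $x'=x$ and $\mathcal S=\varnothing$. In Case B, let $\mathcal S$ consist of the indices with $\theta_j>0$ and of enough auxiliary indices $j>K$, each with $\theta_j=1$, that $x'\triangleq\sum_{j\in\mathcal S}\theta_j^2\in(x-1,x]$. In both cases $q\triangleq|\mathcal S|\lesssim x'\lesssim m/n$. We claim that
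\begin{equation}\label{Eq:target}
x'+2\sum_{j\le K}\delta_j\ge\{1-4\epsilon-o(1)\}R_n .
\end{equation}

In Case B, $R_n\to\infty$, and $\delta_j\ge(1-\epsilon)^2\delta_j^*$ unless $\delta_j^*-1>1/\epsilon$. The sum of $\delta_j^*-1$ over the exceptional indices is at most $\epsilon x^*$. This gives \eqref{Eq:target}. In Case A, $x^*$ is bounded, so $\sum_j(\delta_j^*-1)_+\le(|J|x^*)^{1/2}$ is bounded by a multiple of $R_n^{1/2}$. If $J\ne\varnothing$, then $n-K\le(2zn)^{1/2}$ by Lemma~\ref{Lem:max}(2), and $R_n\to\infty$ by Lemma~\ref{Lem:R}(1). The sum is therefore $o(R_n)$, which again gives \eqref{Eq:target}.

We may assume that $nx'/(2m)\to\sigma_0$ and $\sum_jv_j\delta_j^2/(2m)\to\sigma_1^2$. Then $\sigma_0^2+\sigma_1^2\le(1-\epsilon)^2z^2$.

Our prior draws a covariance matrix $\bm\Psi$ for $\bm Z$ and vectors $\bm u_j\in\mathbb R^m$. It sets
\begin{equation}\label{Eq:Y}
Y_j=\Big(\frac{\omega_j}{1+\theta_j}\Big)^{1/2}\bm u_j^\top\bm Z+(1-\omega_j)^{1/2}e_j,\qquad j\le K,
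\end{equation}
with independent standard normal errors $e_j$. The resulting $\Sg$ is positive definite. For $j\notin\mathcal S$, the $\bm u_j$ are independent $N(\bm0,\I/m)$ vectors, independent of the rest of the prior. The next two steps specify $\bm\Psi$ and $(\bm u_j)_{j\in\mathcal S}$. They show that, up to an $o(1)$ error in total variation, $\mb Z$ has a density $L_0$ relative to $P_0$ with
\begin{equation}\label{Eq:L0}
\log L_0\to N(-\sigma_0^2/2,\sigma_0^2)\quad\text{under }P_0 .
\end{equation}

\textbf{\emph{Step 3: the prior in Case A}}. Put $b=x/m^2$, so that $bm\le2z/n$. Let $\bm\Gamma$ be strictly lower triangular with independent $N(0,b)$ entries, and let
\[
\bm\Psi=(\I-\bm\Gamma)^{-1}\diag\{1-b(i-1):i\le m\}(\I-\bm\Gamma)^{-\top}.
\]
Let $\mb Z_{<i}$ contain the first $i-1$ columns of $\mb Z$. Under the mixture, the $i$th column given $\mb Z_{<i}$ is centered normal with covariance $\I+b\{\mb Z_{<i}\mb Z_{<i}^\top-(i-1)\I\}$. Under $P_0$, these perturbations have norms at most $b(\|\mb Z\|^2+m)=o_P(1)$. By \eqref{Eq:W}, half the sum of their squared Frobenius norms has mean $b^2m(m-1)n(n+1)/4\to\sigma_0^2$ and standard deviation $O(b^2m^2n^{3/2})=o(1)$. Lemma~\ref{Lem:LAN} gives \eqref{Eq:L0}.

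The matrix $\bm\Gamma$ is a conditional expectation of a full Gaussian matrix, so $\|\bm\Gamma\|=O_P\{(bm)^{1/2}\}=o_P(1)$. Also $\|\bm\Gamma+\bm\Gamma^\top\|_F^2=\{1+o_P(1)\}x$ and $bm^{3/2}=o(x^{1/2})$. A Neumann expansion yields
\begin{equation}\label{Eq:PsiA}
\|\bm\Psi-\I\|=o_P(1),\qquad \|\bm\Psi-\I-\bm\Gamma-\bm\Gamma^\top\|_F=o_P(x^{1/2}).
\end{equation}

\textbf{\emph{Step 4: the prior in Case B}}. Put
\[
t_j=\frac{\theta_j}{1+\theta_j},\qquad a_0=1+\frac1m\sum_{j\in\mathcal S}\theta_j,\qquad \mb E=\frac{\mb Z\mb Z^\top}m-\I_n .
\]
Let $\mb U=(\bm u_j)_{j\in\mathcal S}$ and $\bm\Lambda=\diag(t_j)_{j\in\mathcal S}$. Let $\mathsf G$ be the law of $q$ independent $N(\bm0,\I/m)$ columns. Define the measure
\[
\mathsf M(d\mb Z,d\mb U)=\exp\Big(-\frac{a_0}2\|\mb Z\|_F^2+\frac12\sum_{j\in\mathcal S}t_j\|\mb Z\bm u_j\|^2\Big)\,d\mb Z\,\mathsf G(d\mb U)
\]
and the sets
\[
\mathcal U=\big\{\|\mb U^\top\mb U-\I\|\le\{(n+q)/m\}^{1/4}\big\},\qquad \mathcal Z=\{\|\mb E\|\le\epsilon/4\}.
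\]
Since $\theta_j\le1/\epsilon$ and $n+q=o(m)$, both sets eventually have finite positive mass. Under $\mathsf M(\cdot\mid\mathcal U)$ and given $\mb U$, the rows of $\mb Z$ are independent $N(\bm0,\bm\Psi)$ vectors with
\[
\bm\Psi=(a_0\I-\mb U\bm\Lambda\mb U^\top)^{-1}.
\]
We take the $\mb U$-marginal of $\mathsf M(\cdot\mid\mathcal U)$ as the prior.

We first compare the two conditionings. For $\mb U\in\mathcal U$, the matrix $\bm\Psi-\I/a_0$ is positive semidefinite with rank $q$ and bounded norm, and $a_0\to1$. Lemma~\ref{Lem:known}(2) then shows that $\mathcal Z$ has conditional probability tending to one, uniformly in $\mb U\in\mathcal U$.

For $\mb Z\in\mathcal Z$, the $\bm u_j$ are conditionally independent with laws $N\{\bm0,(m\I-t_j\mb Z^\top\mb Z)^{-1}\}$. Thus $m^{1/2}\bm u_j=\bm g_j+\mb O_j\bm g_j$, where the $\bm g_j$ are standard normal and the $\mb O_j$ have bounded norms and ranges in the row space of $\mb Z$. In a basis of that space, $(\mb O_j\bm g_j)_j$ is an $n$ by $q$ Gaussian matrix with bounded covariance. It is a conditional expectation of a fixed multiple of a standard normal matrix, so its expected norm is $O(n^{1/2}+q^{1/2})$. Hence $\|\mb U^\top\mb U-\I\|=O_P[\{(n+q)/m\}^{1/2}]$, uniformly in $\mb Z\in\mathcal Z$.

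It follows that $\mathsf M(\cdot\mid\mathcal U)$ and $\mathsf M(\cdot\mid\mathcal Z)$ are both within $o(1)$ of $\mathsf M(\cdot\mid\mathcal U\cap\mathcal Z)$ in total variation. When bounding the power, we may therefore draw $(\mb Z,\mb U)$ from $\mathsf M(\cdot\mid\mathcal Z)$.

Integrate out $\mb U$ and use $\I-t_j(\I+\mb E)=(1-t_j)(\I-\theta_j\mb E)$. We find that $L_0$ is proportional to $1_{\mathcal Z}\exp\{\tr f_0(\mb E)\}$, where
\[
f_0(e)=-\frac12\sum_{j\in\mathcal S}\{\log(1-\theta_je)+\theta_je\},\qquad f_0'(e)=\frac12\sum_{j\in\mathcal S}\frac{\theta_j^2e}{1-\theta_je}.
\]
Let $f$ be $f_0$ times a fixed smooth cutoff that equals one for $|e|\le\epsilon/4$ and zero for $|e|\ge\epsilon/2$. Put $\psi=\tr f(\mb E)$, so that $\nabla_{\mb Z}\psi=2f'(\mb E)\mb Z/m$. For $e\ge-1$,
\[
|f'(e)-x'e/2|\lesssim x'e^2,\qquad f'(e)^2(1+e)\lesssim x'^2\min(e^2,1).
\]
Under $P_0$, parts (2) and (4) of Lemma~\ref{Lem:known} give
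\[
\var\Big(\psi-\frac{x'}4\tr\mb E^2\Big)\lesssim\frac{x'^2n}m\E\{\|\mb E\|^4(1+\|\mb E\|)\}\lesssim\frac nm\to0 .
\]
If $\bm z_i$ are the columns of $\mb Z$, then $m^2\tr\mb E^2=2\sum_{i<i'}H(\bm z_i,\bm z_{i'})+\sum_i\|\bm z_i\bm z_i^\top-\I\|_F^2$. The last sum has variance $O(mn^3)=o(m^2n^2)$. By Lemma~\ref{Lem:known}(1), $\psi-\E\psi\to N(0,\sigma_0^2)$.

Furthermore, $\|\nabla\psi\|_F^2\lesssim(m/n)\min(\|\mb E\|^2,1)$. By Lemma~\ref{Lem:known}(2), this is $O(1+t^2/n)$ with probability at least $1-2e^{-t^2/2}$, for every $t\ge0$. Lemma~\ref{Lem:known}(4) shows that $\E e^{2(\psi-\E\psi)}$ is eventually bounded. Since $P_0(\mathcal Z)\to1$, uniform integrability gives $\E(1_{\mathcal Z}e^{\psi-\E\psi})\to e^{\sigma_0^2/2}$. This proves \eqref{Eq:L0}.

\textbf{\emph{Step 5: the spans of the group sums}}. In both cases, let $\mb E=\mb Z\mb Z^\top/m-\I_n$. Given $\mb Z$, the columns of $\mb Y$ are independent and centered normal. By \eqref{Eq:Y}, the $j$th column has covariance
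\[
\omega_j(\I+\mb E)(\I-\theta_j\mb E)^{-1}+(1-\omega_j)\I=\I+\delta_j(\mb E+\bm\Delta_j),\qquad \bm\Delta_j=\theta_j\mb E^2(\I-\theta_j\mb E)^{-1}.
\]
In Case A, $\bm\Delta_j=\mb0$. In Case B, we set $\bm\Delta_j=\mb0$ outside $\mathcal Z$, where $L_0=0$. Put $c_j=1+\delta_j\tr(\bm\Delta_j)/n\ge1$ and $\bm\Delta_j^0=\bm\Delta_j-\tr(\bm\Delta_j)\I/n$. Under the mixture, we divide the $j$th column by $c_j^{1/2}$. This changes none of the spans.

For $j\le\min(K,n)$, project the $j$th column onto $\mathcal F_{j-1}^\perp$, which has dimension $d_j=n-j+1$. Let $\bm\xi_j$ be its coordinates in an orthonormal basis $\mb Q_j$ determined by $\bm\xi_1,\ldots,\bm\xi_{j-1}$. The test is a function of $\mb Z$ and the $\bm\xi_j$. Given $\mb Z$ and the past, $\bm\xi_j$ is standard normal under $P_0$ and is $N(\bm0,\I+\mb E_j)$ under the mixture, where
\[
\mb E_j=\frac{\delta_j}{c_j}\mb Q_j^\top(\mb E+\bm\Delta_j^0)\mb Q_j .
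\]

We check the conditions of Lemma~\ref{Lem:LAN} under $P_0$. There, $\mb Q_j$ is independent of $\mb Z$ and spans a uniformly distributed subspace. Since $v_j=d_j(d_j-1)$ and the $\delta_j$ are bounded, $\sum_j\delta_j^2d_j^2=O(m)$. Splitting at a large fixed value of $d_j$ gives $\sum_j\delta_j^2d_j^{3/2}=o(m)$. The matrix $\mb Q_j^\top\mb Z$ is standard normal, so \eqref{Eq:W} and Lemma~\ref{Lem:known}(2) give
\begin{gather*}
\frac12\sum_j\delta_j^2\|\mb Q_j^\top\mb E\mb Q_j\|_F^2=\sum_j\frac{\delta_j^2d_j(d_j+1)}{2m}+O_P\Big(\sum_j\frac{\delta_j^2d_j^{3/2}}m\Big)=\sigma_1^2+o_P(1),\\
\sum_j\delta_j^2\,\E\|\mb Q_j^\top\mb E\mb Q_j\|^2\lesssim\sum_j\delta_j^2\Big(\frac{d_j}m+\frac{d_j^2}{m^2}\Big)\to0 .
\end{gather*}

It remains to handle $c_j$ and $\bm\Delta_j^0$ in Case B. We have $\max_j\|\bm\Delta_j\|\lesssim\|\mb E\|^2=O_P(n/m)$, so $\max_j|c_j-1|=o_P(1)$. In a uniformly random orthonormal basis, each entry of a traceless symmetric $n$ by $n$ matrix $\mb M$ has second moment $O(\|\mb M\|_F^2/n^2)$. Hence
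\[
\sum_j\delta_j^2\,\E\big(\|\mb Q_j^\top\bm\Delta_j^0\mb Q_j\|_F^2\mid\mb Z\big)\lesssim\frac{\|\mb E\|^4}n\sum_j\delta_j^2d_j^2=O_P(n/m).
\]
Lemma~\ref{Lem:LAN} now applies with $\mathcal G_0$ generated by $\mb Z$. The log-likelihood ratio tends to $N(-\sigma^2/2,\sigma^2)$ with $\sigma\le(1-\epsilon)z$. By Le Cam's lemmas and the Neyman--Pearson lemma, the power averaged over the prior is at most $\Phi\{(1-\epsilon)z-z_\alpha\}+o(1)$.

\textbf{\emph{Step 6: the departure under the prior}}. We show that $D(\Sg)\ge(1-5\epsilon)R_n$ with prior probability tending to one. Matrix errors in this step are in spectral norm. We first claim that
\begin{equation}\label{Eq:off}
\max_i|\Psi_{ii}-1|=o_P(1),\qquad \sum_{i\ne i'}\Psi_{ii'}^2\ge\{1-o_P(1)\}x' .
\end{equation}
In Case A, this follows from \eqref{Eq:PsiA}. In Case B, the nonzero eigenvalues of $\bm\Psi-\I/a_0$ are $\theta_j+o(1)$, uniformly over $j\in\mathcal S$ and $\mb U\in\mathcal U$. Their squares sum to $\{1+o(1)\}x'$. Let $\mb P$ be the projection onto the column space of $\mb U$. The prior is rotation invariant, so $P_{ii}\sim\operatorname{Beta}\{q/2,(m-q)/2\}$ when $q\ge1$. Chi-squared tail bounds and $q=o(m)$ give $\max_iP_{ii}=o_P(1)$. Since $0\le\Psi_{ii}-1/a_0\lesssim P_{ii}$ and $\sum_iP_{ii}=q\lesssim x'$, \eqref{Eq:off} follows.

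Set $\mb P=\mb0$ in Case A. In both cases, $\bm\Psi=\I+\mb P(\bm\Psi-\I)\mb P+o_P(1)$ and $\bm\Psi\succeq\{1-o_P(1)\}\I$. In Case B, the identity $\bm\Psi\mb U=\mb U(a_0\I-\bm\Lambda\mb U^\top\mb U)^{-1}$ gives
\begin{equation}\label{Eq:spike}
\mb U^\top\bm\Psi^r\mb U=\diag\{(1+\theta_j)^r\}+o(1),\qquad r\in\{1,2\}.
\end{equation}

Let $\mb G$ have columns $\omega_j^{1/2}\bm u_j$ for $j\notin\mathcal S$. Apply Lemma~\ref{Lem:known}(3) to its $m$ rows, and to the $q$ rows of its projection onto the range of $\mb P$. Since $\sum_j\omega_j=o(m)$, we get $\mb G^\top\mb G=\diag(\omega_j)+o_P(1)$ and $\mb P\mb G=o_P(1)$. With \eqref{Eq:Y} and \eqref{Eq:spike}, this yields $\cov(\bm Y)=\I_K+o_P(1)$.

The sum $\sum_{j\notin\mathcal S}\omega_j\|\bm u_j\|^2$ has mean $\sum_{j\notin\mathcal S}\delta_j$, and its variance is at most $2/m$ times its squared mean. Using \eqref{Eq:spike} for the other indices,
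\[
\|\cov(\bm Z,\bm Y)\|_F^2=\sum_{j\le K}\frac{\omega_j\|\bm\Psi\bm u_j\|^2}{1+\theta_j}\ge\{1-o_P(1)\}\sum_{j\le K}\delta_j .
\]
By \eqref{Eq:off}, $\mb A=\I+o_P(1)$. Lemma~\ref{Lem:coord}(2) therefore gives
\[
D(\Sg)\ge\{1-o_P(1)\}\Big(x'+2\sum_{j\le K}\delta_j\Big).
\]
By \eqref{Eq:target}, the prior puts mass $1-o(1)$ on $D(\Sg)\ge(1-5\epsilon)R_n$. The minimum power over this set is at most the average power plus $o(1)$, and Step 5 completes the proof.
\end{proof}

\end{document}
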